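\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathcal{M}_\kappa}
\newcommand{\wh}{\widehat}

\begin{document}

\title{On the limit of robustness to monotone trends of parameter estimation
for continuous-time Gaussian models with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian process with memory parameter $d\in(-1/2,1/2)$ is observed
on $[0,T]$ together with an unknown monotone trend of size $O(t^\kappa)$,
$0<\kappa<1$. We show that the critical exponent for estimating its spectral
parameters, uniformly in the trend, is $\kappa^*=3/4-1/(8(1-d))$.
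Below $\kappa^*$ there is an estimator whose normal limit does not depend on the trend.
At $\kappa^*$ the rate $T^{-1/2}$ is attainable, but no estimator has a locally
uniform limit law free of the trend. Above $\kappa^*$ the local minimax rate is
$T^{-4(1-\kappa)(1-d)/(3-2d)}$, up to a logarithmic factor.
The results require regularity conditions on the spectral density, which hold
for the memory parameter of the fractional Riesz--Bessel model.
For monotone trends, they determine how far the robustness found by
Heyde and Dai and by Ginovyan and Sahakyan can be extended by any method.
\vskip2mm
\noindent
{\bf Keywords.} Monotone trend; minimax lower bound; short, intermediate and long
memory; smoothed periodogram; moment matching.
\end{abstract}

\section{Introduction}

Let $Y(t)$ be a centered stationary process whose spectral density
$f(\la,\theta)$ depends on an unknown parameter, and suppose that we observe
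\begin{equation}\label{obs}
X(t)=Y(t)+M(t),\qquad 0\le t\le T,
\end{equation}
with an unknown deterministic trend $M$. Ginovyan and Sahakyan \cite{GS},
extending a discrete-time theorem of Heyde and Dai \cite{HD}, proved that a trend
with $|M(t)|\le Ct^{-\beta}$, $\beta>1/4$, changes the smoothed periodogram by only
$o_P(T^{-1/2})$, under further conditions on the smoothing function and the
covariance. A version for tapered data is given in \cite{GS2}.

These theorems use only the size of $M$. The trends from which the subject
arose are also monotone (see Bhattacharya et al.\ \cite{BGW} and
K\"unsch \cite{K}). We ask how large a monotone trend can be before
robustness becomes impossible, whatever estimator is used.

Several other results give sufficient conditions. Hurvich et al.\ \cite{HLS}
estimate the memory parameter under a smooth trend. McCloskey and Perron
\cite{MP} and McCloskey and Hill \cite{MH} trim low frequencies to remove level
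shifts and trends. For independent errors, Meyer and Woodroofe \cite{MW} estimate
the variance in monotone regression, and Madrid Padilla \cite{P} bounds the
error of a variance estimator by the size and the total variation of the mean.
Inference on a monotone trend itself under dependence is studied by Bagchi et
al.\ \cite{BBS}. The closest lower bound known to us is that of Wang et al.\
\cite{WBCL}, for the variance of independent errors under a H\"older mean.
We know of no earlier determination of the critical size of a monotone trend,
even for independent errors.

For Gaussian models satisfying the conditions of Section \ref{Model}, and
monotone trends with $|M(t)|\le A(1+t)^\kappa$, we prove that robustness,
uniformly in the trend, is possible if and only if
\begin{equation}\label{crit}
\kappa<\kappa^*(d):=\frac34-\frac1{8(1-d)},
\end{equation}
where $d$ is the memory parameter. Thus the trend may grow faster than $\sqrt t$.
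The critical exponent equals $5/8$ for short memory. It lies in $(1/2,5/8)$ for
long memory and in $(5/8,2/3)$ for intermediate memory.
For $\kappa^*<\kappa<1$ we find the local minimax rate up to a factor $\log^6T$.
The lower bounds come from random staircases whose steps are too small to be
located, and whose fine shape imitates a change of the parameter.

We write $c$ and $C$ for positive constants that do not depend on $T$ and need
not be the same at each occurrence, $\wh u(\la)=\int e^{i\la t}u(t)\,dt$ for the
Fourier transform, and $\|\mu\|$ for the total variation of a measure.
Section \ref{Model} lists the assumptions and examples, Section \ref{Res} states
the results, and Section \ref{Proofs} proves them.

\section{The model: memory and monotone trends}
\label{Model}

From now on $Y$ is real, centered, stationary, measurable and Gaussian, with
covariance $r(t)=\int e^{i\la t}f(\la)\,d\la$. If $f(\la)\asymp|\la|^{-2d}$ near
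zero, we call $d\in(-1/2,1/2)$ the memory parameter. The cases $d>0$, $d=0$ and
$d<0$ are those of long, short and intermediate memory.

Fix $A>0$ and $0<\kappa<1$, and let
$$
\MM=\{M:[0,\infty)\to\R:\ M\text{ is monotone},\ |M(t)|\le A(1+t)^\kappa\}.
$$
The law of the observation \eqref{obs}, regarded as an element of $L^2[0,T]$, is
denoted by $P_{\theta,M}$. An estimator is any measurable function of it.
We call $\hat\theta_T$ {\sl robust at $\theta_0$} if there is a probability law
$G$ such that $T^{1/2}(\hat\theta_T-\theta_T)$ converges in distribution to $G$
under $P_{\theta_T,M_T}$, for all $\theta_T=\theta_0+O(T^{-1/2})$ and all
$M_T\in\MM$.

For the lower bounds it suffices to consider a one-parameter subfamily
$f(\la,\theta)$, $0\le\theta\le\bar\theta$. For $|d|<1/2$ and $a>1/2$ put
$$
f_*(\la)=(1+\la^{-2})^{d}(1+\la^2)^{-a},\qquad d_+=\max(d,0).
$$

\noindent{\bf Condition (A).} We have $f(\la,0)\le Cf_*(\la)$,
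$f(\la,\theta)\ge cf_*(\la)$, and
$$
f(\la,\theta)-f(\la,0)=\frac{\theta\,q_\theta(\la)}{\la^2(1+\la^2)^a},
$$
where $q_\theta$ is even and continuously differentiable on $(0,\infty)$.
For some $\gamma>0$ with $d_++2\gamma<1/2$, uniformly in $\theta$,
\begin{equation}\label{q}
\begin{aligned}
|q_\theta(\la)|+\la|q_\theta'(\la)|&\le C\la^{2-2d-2\gamma},&&0<\la\le1,\\
|q_\theta(\la)|+\la^2|q_\theta'(\la)|&\le C,&&\la\ge1.
\end{aligned}
\end{equation}
In particular, the high-frequency asymptote of $f$ does not change along the
subfamily. For the upper bounds we use a different condition.

\medskip
\noindent{\bf Condition (B).} The set $\Theta\subset\R^p$ is compact and convex,
with nonempty interior. The map $\theta\mapsto f(\cdot,\theta)\in L^1(\R)$ is
injective and continuously differentiable on $\Theta$, with injective derivative.
Moreover, $f(\la,\theta)\le C(1+\la^{-2})^{d(\theta)}$ for a Lipschitz function
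$d:\Theta\to(-1/2,1/2)$.

\medskip
Our main example, as in \cite{GS}, is the fractional Riesz--Bessel model
\begin{equation}\label{rb}
f(\la)=\frac{c}{|\la|^{2u}(1+\la^2)^v},\qquad c>0,\quad |u|<\tfrac12,\quad u+v>\tfrac12 .
\end{equation}
We admit $u\le0$ in order to include all three types of memory.
Condition (B) holds for $\theta=(u,v,c)$ with $d(\theta)=u$, since $1$,
$\log|\la|$ and $\log(1+\la^2)$ are linearly independent.
For Condition (A), fix $c$ and $a=u+v$, and let $u=d+\theta$.
Then $q_\theta$ is the average over $d\le u\le d+\theta$ of
$$
c\,\la^2(1+\la^{-2})^u\log(1+\la^{-2}).
$$
Near infinity this is a smooth function of $\la^{-2}$, and \eqref{q} holds
for $\theta\le\gamma/2$.

Condition (A) also holds for $f=cf_*(\la)R(\la^2,\theta)$, where $R$ is a ratio
of monic polynomials of equal degree, positive on $[0,\infty)$, whose coefficients
are continuously differentiable in $\theta$. Indeed, $\partial_\theta R$ is then
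rational and $O(\la^{-2})$. This covers the autoregressive coefficients of CARMA
and CARFIMA models whose rational factor has no real zeros, and in particular the
drift of the Ornstein--Uhlenbeck process.

\section{The approach and results}
\label{Res}

We use the notation
\begin{equation}\label{scales}
s=T^{\kappa-1},\qquad L=s^{-2/(3-2d)},\qquad
\rho=\rho(d)=\frac{4(1-\kappa)(1-d)}{3-2d}.
\end{equation}
Then $L\to\infty$, $L/T\to0$, and
\begin{equation}\label{bal}
sL=L^{d-1/2},\qquad s^2L=T^{-\rho}.
\end{equation}
The inequality $\rho>1/2$ is equivalent to \eqref{crit}.

Informally, these scales arise as follows. A trend in $\MM$ can rise with average
slope $s$. If it does so in steps spaced $L$ apart, the steps have height $sL$.
By \eqref{bal}, this is the size of the average of $Y$ over an interval of length
$L$, so larger steps can be located and smaller ones cannot. Changing the shape
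of each step on the unit time scale changes the spectrum at fixed frequencies by
about $(sL)^2/L=T^{-\rho}$.

The first two theorems are the lower bounds.

\begin{thm}\label{T1}
Under Condition (A) there is $c>0$ such that, with
$\eps_T=cT^{-\rho}(\log T)^{-6}$,
$$
\liminf_{T\to\infty}\ \inf_{\hat\theta_T}\ \sup_{\theta\in\{0,\eps_T\},\,M\in\MM}
P_{\theta,M}\big(|\hat\theta_T-\theta|\ge\eps_T/2\big)\ge\frac12 .
$$
\end{thm}

\begin{thm}\label{T2}
Under Condition (A), if $\kappa\ge\kappa^*(d)$, then no estimator is robust at
$\theta=0$, however small $A$ is.
\end{thm}

To attain these bounds we modify the smoothed periodogram
$$
J_T(g)=\int g(\la)I_{T,Y}(\la)\,d\la,\qquad
I_{T,Y}(\la)=\frac1{2\pi T}\Big|\int_0^Te^{i\la t}Y(t)\,dt\Big|^2 .
$$
Let $g(\la)=\la^2|\wh w(\la)|^2$ with real $w\in C_c^\infty(\R)$.
Fix $\Phi\in C_c^\infty(-1,1)$ with $0\le\Phi\le1$ and $\Phi=1$ on $[-1/2,1/2]$.
Put $\Phi_L(t)=\Phi(t/L)$ and $K=K_0\max(1,T^{(2\rho-1)/4})$, where $K_0\ge1$
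is a constant. Define
\begin{equation}\label{stat}
W(t)=\Big(1-\frac{|(\Phi_L)'*X(t)|}{KsL}\Big)_+,\qquad
\widetilde J_T(g)=\frac{\int_L^{T-L}W(t)\,(w'*X(t))^2\,dt}{\int_L^{T-L}W(t)\,dt},
\end{equation}
with $0/0=0$. For large $T$ this uses only the data \eqref{obs}.
The weight $W$ discards the times near which the trend visibly moves.

\begin{thm}\label{T3}
Let $B>0$ and $0<d_0<1/2$. If $K_0$ is large enough, then
\begin{equation}\label{RT}
\widetilde J_T(g)-J_T(g)=O_P(R_T),\qquad
R_T=(KT)^{-1/2}+L^{1/2}T^{-1}+KT^{-\rho},
\end{equation}
uniformly in $|d|\le d_0$, in $M\in\MM$, and in $f$ such that
$f(\la)\le B(1+\la^{-2})^d$ and $\int f\le B$.
Here $R_T=O(T^{-1/2}+T^{-\rho})$, and $R_T=o(T^{-1/2})$ if $\kappa<\kappa^*(d)$.
\end{thm}

The statistic \eqref{stat} depends on $d$. In a parametric model $d$ need not be known.

\begin{thm}\label{T4}
Under Condition (B) there is an estimator $\hat\theta_T$, depending only on the
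model, $A$ and $\kappa$, with the following property. If $\theta_T$ tends to an
interior point $\theta_0$ of $\Theta$ and $M_T\in\MM$, then under $P_{\theta_T,M_T}$
$$
\hat\theta_T-\theta_T=O_P\big(T^{-1/2}+T^{-\rho(d(\theta_T))}\big).
$$
If $\kappa<\kappa^*(d(\theta_0))$, then $\hat\theta_T$ is robust at $\theta_0$,
with a centered normal limit.
\end{thm}

Combining Theorems \ref{T1}, \ref{T2} and \ref{T4} gives the following.

\begin{cor}
Consider the model \eqref{rb}, with $\theta=(u,v,c)$ in a compact convex set having
an interior point $\theta_0=(d,v_0,c_0)$. Let rates be understood uniformly in
$|\theta-\theta_0|\le1/\log T$ and $M\in\MM$.
\begin{itemize}
\item[(i)] If $\kappa<\kappa^*(d)$, then $\theta$ has an asymptotically normal
estimator that is robust at $\theta_0$.
\item[(ii)] If $\kappa=\kappa^*(d)$, then $\theta$ can be estimated with error
$O_P(T^{-1/2})$, but no estimator of $u$ is robust at $\theta_0$.
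\item[(iii)] If $\kappa^*(d)<\kappa<1$, then $\theta$ can be estimated with error
$O_P(T^{-\rho})$, where $\rho<1/2$, and no estimator of $u$ has error
$o_P(T^{-\rho}(\log T)^{-6})$.
\end{itemize}
The negative statements hold even when $c$ and $u+v$ are known.
\end{cor}

\begin{rem}
The ordinary smoothed periodogram stops well short of $\kappa^*$.
Let $g\ge0$ be integrable with $\int g>0$, and let $M=cT^\kappa1_{[T/2,\infty)}$.
The Riemann--Lebesgue lemma gives $\int gI_{T,M}\ge cT^{2\kappa-1}$, and the cross
term between $Y$ and $M$ has a symmetric law. Hence
$\int g(I_{T,X}-I_{T,Y})\ge cT^{2\kappa-1}$ with probability at least $1/2$.
For this statistic the conclusion of \cite{GS} cannot hold uniformly over $\MM$
once $\kappa\ge1/4$.
\end{rem}

\begin{rem}
The lower bounds also apply to spectral functionals $\int gf$, with $g$ even,
bounded and not almost everywhere zero. Take $f(\cdot,0)\asymp f_*$ and add
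$\theta$ times a smooth even bump, supported away from zero, that is not
orthogonal to $g$. This family satisfies Condition (A).
\end{rem}

\begin{rem}
The lower bounds are minimax, so the unfavorable trend may depend on $T$.
We do not determine the exact power of the logarithm above $\kappa^*$, and we do
not claim that the estimator of Theorem \ref{T4} is efficient.
\end{rem}

\begin{rem}
Lower bounds by moment matching go back at least to Lepski et al.\ \cite{LNS}.
A random mean that imitates additional noise is used in \cite{WBCL}.
We compare the two mixtures by an interpolation of Slepian's type.
The statistic \eqref{stat} combines differencing, as in Rice \cite{Ri}, with
removal of jumps by a threshold, as in Mancini \cite{Ma}.
The new ingredients are the monotone pulses \eqref{pulse} and the scale $L$
at which they are hidden and detected.
\end{rem}

\section{Proofs of the main results}
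\label{Proofs}

We first prove four lemmas under Condition (A). We compare the parameter values
$0$ and $\eps\in(0,\bar\theta]$, and put
$$
f_\tau=(1-\tau)f(\cdot,0)+\tau f(\cdot,\eps)\ge cf_*,\qquad 0\le\tau\le1 .
$$
The constants do not depend on $\eps$ or $\tau$, or on the objects $D$, $\eta$,
$\sigma$ and $N$ introduced below. Let
$$
k(t)=\frac{t^{a-1}e^{-t}}{\Gamma(a)}\,1_{\{t>0\}},\qquad
h(\la)=\frac{(1+\la^{-2})^\gamma}{1+\la^2}.
$$
Then $k$ is a square integrable probability density, and
$|\wh k(\la)|^2=(1+\la^2)^{-a}$. By the choice of $\gamma$,
\begin{equation}\label{h}
\int(h+h^2)(1+|\la|^{-2d_+})\,d\la<\infty .
\end{equation}

\begin{lem}\label{L1}
There are real functions $\psi_1,\psi_2\in L^2(\R)$, whose derivatives are
measures $\mu_j$ with $\|\mu_j\|\le C$, such that $v_j=k*\psi_j$ satisfy
\begin{equation}\label{fac}
f_1-f_0=\frac{\eps}{2\pi}\big(|\wh v_1|^2-|\wh v_2|^2\big),\qquad
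|\wh v_j|^2\le Chf_* .
\end{equation}
\end{lem}

\begin{proof}
Let $\bar q=C_0(1+\la^{-2})^{d+\gamma-1}$, with $C_0$ so large that
$\bar q\ge2|q_\eps|$. Put $F_1=(2\pi(\bar q+q_\eps))^{1/2}$ and
$F_2=(2\pi\bar q)^{1/2}$. These functions are even, bounded and continuous, and
vanish at zero. By \eqref{q}, $|F_j'|\le C|\la|^{-d-\gamma}$ for $|\la|\le1$, and
$|F_j'|\le C\la^{-2}$ for $|\la|\ge1$. Thus $F_j-F_j(\infty)$ and $F_j'$ are
bounded in $L^2$. By Plancherel's theorem, $F_j-F_j(\infty)=\wh\ell_j$, where
$\ell_j$ is real and $\|(1+|t|)\ell_j\|_2\le C$. In particular $\|\ell_j\|_1\le C$.

Let $\mu_j$ be $\ell_j(t)\,dt$ plus an atom of mass $F_j(\infty)$ at zero.
Then $\wh\mu_j=F_j$ and $\mu_j(\R)=0$. The function
$\psi_j(t)=\mu_j((-\infty,t])$ equals $-\int_t^\infty\ell_j$ for $t>0$ and
$\int_{-\infty}^t\ell_j$ for $t<0$, so it is in $L^2$ by Hardy's inequality.
Finally, $|\wh\psi_j|=F_j/|\la|$, which gives \eqref{fac}.
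\end{proof}

Let $T\ge1$, let $D\subset[0,T]$ be finite, and identify a function with its
vector of values on $D$. Let $\Sigma_\tau$ be the covariance matrix on $D$
corresponding to $f_\tau$; it is positive definite. For such vectors write
$\langle u,u'\rangle=u^*\Sigma_\tau^{-1}u'$ and $|u|_D^2=\langle u,u\rangle$.
We use the same notation for the induced Hilbert norms of tensors. Since
$|u|_D^2=\sup_\alpha|\alpha^*u|^2/\alpha^*\Sigma_\tau\alpha$, Fourier inversion
and the Cauchy--Schwarz inequality give, for continuous $u\in L^2(\R)$,
\begin{equation}\label{CM}
|u|_D^2\le\frac1{4\pi^2}\int\frac{|\wh u|^2}{f_\tau}\,d\la
\le C\int\frac{|\wh u|^2}{f_*}\,d\la .
\end{equation}

\begin{lem}\label{L2}
The translates $v_{j,x}=v_j(\cdot-x)$ satisfy
$$
\int|v_{j,x}|_D^2\,dx\le CT,\qquad
\iint\langle v_{j,x},v_{j,x'}\rangle^2\,dx\,dx'\le CT .
$$
The same bounds hold if the norm is defined by $f_*$ instead of $f_\tau$.
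\end{lem}

\begin{proof}
Let $e_\la(t)=e^{i\la t}$, and let $\chi\in C_c^\infty(\R)$ equal $1$ on $[0,1]$.
Apply \eqref{CM} to $\chi(t/T)e_\la(t)$. As $1/f_*(\la)=|\la|^{2d}(1+\la^2)^{a-d}$,
$$
|e_\la|_D^2\le CT(1+\la^2)^{a-d}\int|\wh\chi(x)|^2(1+x^2)^{a-d}\,|\la-x/T|^{2d}\,dx .
$$
The integral is at most $C(|\la|+1/T)^{2d}$, because $2d>-1$ and $\wh\chi$
decreases rapidly. Hence
\begin{equation}\label{ker}
|e_\la|_D^2\,f_*(\la)\le CT(1+|\la|^{-2d_+}).
\end{equation}
Parseval's identity gives the matrix equality
$$
\int v_{j,x}v_{j,x}^*\,dx=\frac1{2\pi}\int e_\la e_\la^*\,|\wh v_j(\la)|^2\,d\la .
$$
So the first integral in the lemma is at most $C\int|e_\la|_D^2hf_*\,d\la$.
The second is at most
$$
C\iint|\langle e_\la,e_{\la'}\rangle|^2h(\la)h(\la')f_*(\la)f_*(\la')\,d\la\,d\la'
\le C\int|e_\la|_D^2h^2f_*\,d\la .
$$
Here we used $2h(\la)h(\la')\le h^2(\la)+h^2(\la')$, the bound $f_*\le Cf_\tau$,
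and the identity
$\int|\langle e_\la,e_{\la'}\rangle|^2f_\tau(\la')\,d\la'=|e_\la|_D^2$.
Now apply \eqref{ker} and \eqref{h}. The argument used only that $f_\tau\ge cf_*$,
so it also applies to $f_*$.
\end{proof}

We now construct the trends. Let $0<\eta\le1$, and put
$$
\delta=\eta sL,\qquad U(t)=(1-t/L)1_{[0,L]}(t),\qquad m_j=k*|\mu_j|*U .
$$
For $x\in\R$, $j\in\{1,2\}$, $y\in[0,1]$ and $z\in[-1,1]$, define the {\sl pulse}
\begin{equation}\label{pulse}
u_{x,j,y,z}(t)=y\,\delta\,(m_j+zv_j)(t-x).
\end{equation}
Pulses have two properties. First, they are hard to detect.
Since $|\wh U(\la)|\le\min(L,2/|\la|)$, we have
$\int|\wh m_j|^2/f_*\le CL^{1-2d}$. Thus \eqref{CM}, \eqref{fac} and \eqref{bal} give
\begin{equation}\label{small}
|u_{x,j,y,z}|_D\le C\delta L^{1/2-d}=C\eta .
\end{equation}
Second, they can decrease only slowly. The function $m_j+zv_j$ is absolutely
continuous, with derivative
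$$
k*(|\mu_j|+z\mu_j)-L^{-1}k*|\mu_j|*1_{[0,L]},
$$
and the first term is nonnegative. With $\omega=k*(|\mu_1|+|\mu_2|)$, for which
$\|\omega\|_1\le C$, we obtain
\begin{equation}\label{slope}
u'_{x,j,y,z}(t)\ge-\eta s\int_{t-x-L}^{t-x}\omega\qquad\text{for almost all }t .
\end{equation}

Let $\sigma$ be a finite signed measure on $[0,1]$, with moments
$\sigma_n=\int y^n\sigma(dy)$, such that
\begin{equation}\label{mass}
\sigma_2=1,\qquad 4\|\sigma\|\,\eps\le\eta^2T^{-\rho}.
\end{equation}
Let $b$ be the signed measure with masses $1/2,-1,1/2$ at $-1,0,1$.
For a positive integer $N$, consider marks $e=(x,j,y,z)$ with $-NL\le x<NL$, and
the signed measure
$$
\Lambda(de)=(-1)^{j-1}\eps\,\delta^{-2}\,dx\,\sigma(dy)\,b(dz).
$$
The $l$-th {\sl block} consists of the marks with $lL\le x<(l+1)L$. Each block
has $\Lambda$-measure zero. By \eqref{mass} and \eqref{bal}, its
$|\Lambda|$-measure is at most one. Using the Jordan decomposition, put
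$\Lambda_\tau=(1-\tau)\Lambda^++\tau\Lambda^-$. The $\Lambda_\tau$-measure of a
block does not depend on $\tau$. We draw marks by one of two schemes.
\begin{itemize}
\item[(I)] The marks form a Poisson process with intensity $\Lambda_\tau$.
\item[(II)] The measure $\sigma$ is the unit mass at $1$. The blocks are
independent, and each contains at most one mark. The sub-probability law of this
mark is the restriction of $\Lambda_\tau$ to the block.
\end{itemize}
Let $S_\tau$ be the sum of the pulses $u_e$ over the marks. Put
$$
M_\tau(t)=\tfrac14Ast+S_\tau(t),\qquad 0\le t\le T,
$$
and extend $M_\tau$ as a constant beyond $T$.

\begin{lem}\label{L3}
There is $c_1>0$ such that $P(M_\tau\in\MM)\to1$ as $T\to\infty$, uniformly in
$N$, if $\eta\le c_1/\log T$ in scheme (I), or $\eta\le c_1$ in scheme (II).
\end{lem}

\begin{proof}
Let $N_l$ be the number of marks in the $l$-th block, and let
$\omega_l=\|\omega\|_1^{-1}\int_{(l-2)L}^{(l+1)L}\omega$.
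Then $0\le\omega_l\le1$ and $\sum_l\omega_l=3$. By \eqref{slope}, almost
everywhere on $[nL,(n+1)L)$,
$$
S_\tau'\ge-C\eta s\,\Xi_n,\qquad \Xi_n:=\sum_lN_l\,\omega_{n-l}.
$$
In scheme (II), $\Xi_n\le3$. In scheme (I),
$E\exp\Xi_n\le\exp\sum_l(e^{\omega_l}-1)\le e^6$, so
$\max_{0\le n\le T/L}\Xi_n\le2\log T$ with probability $1-O(1/T)$.
For small $c_1$, the function $M_\tau$ is therefore nondecreasing with
probability tending to one.

The measure $\Lambda_\tau$ is symmetric in $z$ and uniform in $x$, with mass at
most $1/L$ per unit length. Also $\|m_j\|_1+\|m_j\|_2^2\le CL$ and
$\|v_j\|_2\le C$. Hence, in both schemes,
$$
|ES_\tau(t)|\le C\delta,\qquad
\operatorname{Var}S_\tau(t)\le\int u_e^2(t)\,\Lambda_\tau(de)\le C\delta^2 .
$$
Let $t_n=\min(2^n-1,T)$, $n\ge0$. By Chebyshev's inequality,
$|S_\tau(t_n)|\le\frac14A(1+t_n)^\kappa$ at all these points with probability
$1-O(\delta^2)$, and $\delta\to0$. On the intersection of the two events, since
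$st\le t^\kappa$ on $[0,T]$, we have for $t_n\le t\le t_{n+1}$
$$
-\tfrac14A\le M_\tau(t)\le\tfrac12A(1+t_{n+1})^\kappa\le A(1+t)^\kappa .
$$
Thus $M_\tau\in\MM$.
\end{proof}

Let $Y_\tau$ have spectral density $f_\tau$ and be independent of the marks.
Denote by $Q_\tau$ the law of $Y_\tau+M_\tau$ on $[0,T]$.

\begin{lem}\label{L4}
In both schemes, $N$ can be chosen so that the total variation distance satisfies
$$
d_{TV}(Q_0,Q_1)\le T^{-1}+C\eps\,T^{1/2}\sup_{n\ge3}|\sigma_n|\,\eta^{n-2}.
$$
\end{lem}

\begin{proof}
Since $f_\tau(\la)=O(|\la|^{-2a})$ at infinity and $a>1/2$, we may take $Y_\tau$
continuous. The trend $M_\tau$ is continuous too. It is therefore enough to prove
the bound for the marginals on the grids $D=\{lT2^{-n}:0\le l\le2^n\}$,
uniformly in the grid. The common term $Ast/4$ can be dropped.

Let $\varphi_\tau$ be the $N(0,\Sigma_\tau)$ density. The density of
$Y_\tau+S_\tau$ on $D$ is $p_\tau(\xi)=E\varphi_\tau(\xi-S_\tau)$.
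In scheme (I) put $\tilde u_x=0$. In scheme (II) let $\tilde u_x$ be the pulse
drawn in the block containing $x$, or zero if that block is empty.
For bounded measurable $F$,
$$
\frac{d}{d\tau}EF(S_\tau)=-\int EF(S_\tau+u_e-\tilde u_x)\,\Lambda(de).
$$
In scheme (I) this follows by differentiating the Poisson series term by term,
and in scheme (II) by the product rule. In both cases we use that
$\partial_\tau\Lambda_\tau=-\Lambda$ and that the block masses are constant.
Consequently $\partial_\tau p_\tau(\xi)=E(\varphi_\tau H)(\xi-S_\tau)$, where
$$
H(\xi)=\frac{\partial_\tau\varphi_\tau(\xi)}{\varphi_\tau(\xi)}
-\int\frac{\varphi_\tau(\xi-u_e+\tilde u_x)}{\varphi_\tau(\xi)}\,\Lambda(de).
$$
Integrating in $\xi$ with the marks held fixed, we get
\begin{equation}\label{der}
\int|\partial_\tau p_\tau(\xi)|\,d\xi\le E\|H\|_{L^2(\varphi_\tau)} .
\end{equation}

We use the Hermite expansion (see Janson \cite{J})
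$$
\frac{\varphi_\tau(\xi-u)}{\varphi_\tau(\xi)}
=\sum_{n\ge0}\frac{\mathcal H_n(u^{\otimes n})(\xi)}{n!}.
$$
The maps $\mathcal H_n$ are linear on symmetric tensors, and
$\|\mathcal H_n(B)\|_{L^2(\varphi_\tau)}=\sqrt{n!}\,|B|_D$. The heat equation gives
$\partial_\tau\varphi_\tau/\varphi_\tau=\frac12\mathcal H_2(\Sigma_1-\Sigma_0)$.
Put
$$
B_n=\int(u_e-\tilde u_x)^{\otimes n}\,\Lambda(de).
$$
Since $b$ annihilates affine functions of $z$, we have $B_0=0$ and $B_1=0$.
By \eqref{small} the expansion can be integrated term by term, and so
\begin{equation}\label{Hn}
\|H\|_{L^2(\varphi_\tau)}\le|\Sigma_1-\Sigma_0-B_2|_D
+\sum_{n\ge3}\frac{|B_n|_D}{\sqrt{n!}} .
\end{equation}

For smooth $F$ we have $\int F\,db=\frac12\int_{-1}^1(1-|z|)F''(z)\,dz$.
Recall that $\tilde u_x=0$ in scheme (I) and $y=1$ in scheme (II).
In both schemes it follows that, for $n\ge2$,
\begin{equation}\label{Bn}
B_n=\eps\sigma_n\binom n2\sum_{j=1}^2(-1)^{j-1}
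\int_{-1}^1(1-|z|)\operatorname{Sym}B_{n,j,z}\,dz,
\end{equation}
where Sym denotes symmetrization and
$$
B_{n,j,z}=\int_{-NL}^{NL}v_{j,x}^{\otimes2}\otimes
(u_{x,j,1,z}-\tilde u_x)^{\otimes(n-2)}\,dx .
$$
Expand the squared norm of this integral. By \eqref{small} and Lemma \ref{L2},
$$
|B_{n,j,z}|_D^2\le(C\eta)^{2(n-2)}\iint\langle v_{j,x},v_{j,x'}\rangle^2dx\,dx'
\le CT(C\eta)^{2(n-2)} .
$$
Symmetrization does not increase the norm, and $\sum n^2C^n/\sqrt{n!}<\infty$.
The series in \eqref{Hn} is thus at most
$C\eps T^{1/2}\sup_{n\ge3}|\sigma_n|\eta^{n-2}$.

It remains to bound the first term in \eqref{Hn}. By \eqref{fac},
$\Sigma_1-\Sigma_0=\eps\int_\R(v_{1,x}^{\otimes2}-v_{2,x}^{\otimes2})\,dx$.
Comparing this with \eqref{Bn} for $n=2$, we find
$$
|\Sigma_1-\Sigma_0-B_2|_D\le\eps\sum_{j=1}^2\int_{|x|\ge NL}|v_{j,x}|_D^2\,dx .
$$
Up to a constant, $|v_{j,x}|_D$ is bounded by the corresponding norm for $f_*$,
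which increases as the grid is refined. By Lemma \ref{L2} and monotone
convergence, the limit of the latter norm is square integrable in $x$.
Hence for large $N$ the last display is at most $1/T$, for all grids and all
$\tau$. Integrating \eqref{der} over $\tau$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $n_0=\lceil\log T\rceil$. Markov's inequality states that
$\max_{[0,1]}|P'|\le2n_0^2\max_{[0,1]}|P|$ for polynomials of degree at most
$n_0$. On these polynomials the functional $P\mapsto P''(0)/2$ therefore has norm
at most $2n_0^4$. By the Hahn--Banach and Riesz theorems, there is a signed
measure $\sigma$ on $[0,1]$ with
$$
\|\sigma\|\le2n_0^4,\qquad\sigma_2=1,\qquad\sigma_n=0\quad(3\le n\le n_0).
$$
Use scheme (I) with $\eta=c_1/\log T$ and $\eps=\eps_T$. Condition \eqref{mass}
holds if the constant in $\eps_T$ is small. Lemma \ref{L4} gives
$$
d_{TV}(Q_0,Q_1)\le T^{-1}+CT^{1/2}\eta^{n_0-1}\to0 .
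$$
For any estimator,
$$
Q_0(|\hat\theta_T|\ge\eps/2)+Q_1(|\hat\theta_T-\eps|\ge\eps/2)\ge1-d_{TV}(Q_0,Q_1).
$$
The laws $Q_0$ and $Q_1$ are mixtures over $M$ of $P_{0,M}$ and $P_{\eps,M}$,
respectively. By Lemma \ref{L3}, both mixing laws give mass $1-o(1)$ to $\MM$.
The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The classes $\MM$ increase with $\kappa$, so we may assume that
$\kappa=\kappa^*(d)$, that is, $\rho=1/2$. Use scheme (II) with a fixed
$\eta\le\min(c_1,1)$ and $\eps=\alpha T^{-1/2}$, where $\alpha=\eta^2/4$.
Then \eqref{mass} holds, and Lemma \ref{L4} gives
$\limsup_T d_{TV}(Q_0,Q_1)\le C\eta\alpha$.

Suppose that $\hat\theta_T$ is robust, with limiting distribution function $G$.
The convergence holds for every choice of $M_T$, so it is uniform over $\MM$.
By Lemma \ref{L3}, for almost every $x$, the probability of
$\{T^{1/2}\hat\theta_T\le x\}$ tends to $G(x)$ under $Q_0$ and to $G(x-\alpha)$
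under $Q_1$. Hence, for every $R>0$,
$$
\frac1\alpha\int_{-R}^R\big(G(x)-G(x-\alpha)\big)\,dx\le2RC\eta .
$$
Letting $\eta\to0$, we get $G(R)=G(-R)$ whenever $\pm R$ are continuity points
of $G$. This is impossible for a probability law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The statistic is unchanged when $X$ is replaced by $-X$, so we may assume that
$M$ is nondecreasing. Let $T$ be so large that $w$ is supported in $[-L/2,L/2]$.
Time integrals without limits are over $[L,T-L]$. On this interval put
$$
\nu=w'*M=w*dM,\qquad Z=(\Phi_L)'*M=\Phi_L*dM\ge0 .
$$
The measure $dM$ is nonnegative and has mass at most $CsT$ on $(0,T)$. Therefore
\begin{equation}\label{mono}
|\nu(t)|\le CZ(t),\qquad\int|\nu|\le CsT,\qquad\int Z\le CsLT .
\end{equation}

{\sl Step 1: separation of frequencies.}
Let $\la_0=T^{-\rho/(3-2d)}$. Write $Y=Y_1+Y_2$, where $Y_1$ and $Y_2$ now denote
the independent components of $Y$ with frequencies $|\la|\le\la_0$ and
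$|\la|>\la_0$. Put $\xi_j=w'*Y_j$ and $\zeta_j=(\Phi_L)'*Y_j$.
The spectral density of $\xi_1$ is at most $C|\la|^{2-2d}1_{\{|\la|\le\la_0\}}$.
That of $\zeta_1$ is at most $CL^{2d}|L\la|^{2-2d}|\wh\Phi(L\la)|^2$.

For a centered stationary Gaussian process $\zeta$ with spectral density
$f_\zeta$, and a deterministic function $F$,
\begin{equation}\label{var}
\operatorname{Var}\int F\zeta\le2\pi\|f_\zeta\|_\infty\int F^2,\qquad
\operatorname{Var}\int F\zeta^2\le4\pi\|f_\zeta\|_2^2\int F^2 .
\end{equation}
Using \eqref{bal}, we obtain
\begin{equation}\label{mom}
E\xi_1^2\le CT^{-\rho},\qquad E\zeta_1^2\le C(sL)^2,\qquad
\operatorname{Var}\int\zeta_1^2\le CTL(sL)^4 .
\end{equation}

The number $L\la_0=L^{1/(3-2d)}$ is at least a fixed positive power of $T$, and
$\wh\Phi$ decreases rapidly. So $E\zeta_2^2=O(T^{-n})$ for every $n$. Let
$$
W_1=\big(1-|Z+\zeta_1|/(KsL)\big)_+ .
$$
Then $|W-W_1|\le|\zeta_2|/(sL)$, while $E(w'*X)^4\le CT^4$. Replacing $W$ by
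$W_1$ thus changes the numerator and the denominator in \eqref{stat} by
$O_P(T^{-n})$ for every $n$. We make this replacement. The weight $W_1$ is
independent of $Y_2$.

{\sl Step 2: little weight is lost.}
By \eqref{mom} and the Chebyshev and Cauchy--Schwarz inequalities,
$\int|\zeta_1|\le CsLT$ with probability $1-O(L/T)$.
On this event \eqref{mono} gives
\begin{equation}\label{lost}
\int(1-W_1)\le\frac1{KsL}\int(Z+|\zeta_1|)\le\frac{CT}K .
\end{equation}
We choose $K_0$ so that the right side is at most $T/4$.

{\sl Step 3: little trend is retained.}
Where $W_1>0$ we have $Z\le KsL+|\zeta_1|$. By \eqref{mono} and \eqref{mom},
$$
E\int W_1\nu^2\le C\int|\nu|\,E(W_1Z)\le CKsL\cdot sT=CKT^{1-\rho}.
$$
Hence $V=\nu+\xi_1$, which is a function of $Y_1$, satisfies
\begin{equation}\label{kept}
E\int W_1V^2\le CKT^{1-\rho}.
\end{equation}

{\sl Step 4: conclusion.}
Put $J=E\xi_2^2$ and $\Delta=\int(\xi_2^2-J)$. Since $w'*X=\xi_2+V$,
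$$
\int W_1\big((w'*X)^2-J\big)
=\Delta-\int(1-W_1)(\xi_2^2-J)+2\int W_1V\xi_2+\int W_1V^2 .
$$
The spectral density of $\xi_2$ is bounded in $L^\infty$ and in $L^2$.
Thus $\Delta=O_P(T^{1/2})$. Apply \eqref{var} conditionally on $Y_1$, and use
\eqref{lost} and \eqref{kept}. The last three terms sum to
$$
O_P\big((T/K)^{1/2}+(KT^{1-\rho})^{1/2}+KT^{1-\rho}\big)=O_P(TR_T).
$$
By \eqref{lost}, with probability tending to one,
$1/\int W_1=T^{-1}(1+O(1/K+L/T))$. It follows that
\begin{equation}\label{exp}
\widetilde J_T(g)=J+\Delta/T+O_P(R_T).
\end{equation}
On the other hand, Parseval's identity and the compact support of $w$ give
\begin{equation}\label{pars}
J_T(g)=\frac1T\int_\R\big(w'*(Y1_{[0,T]})\big)^2
=\frac1T\int_0^T(w'*Y)^2+O_P(T^{-1}).
\end{equation}
Here $w'*Y=\xi_1+\xi_2$. By \eqref{var} and \eqref{mom},
$$
\int_0^T(w'*Y)^2=TJ+\Delta+O_P\big(L^{1/2}+T^{(1-\rho)/2}+T^{1-\rho}\big).
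$$
So $J_T(g)$ also has the expansion \eqref{exp}, which proves \eqref{RT}.
All constants are uniform as stated. The claims about $R_T$ follow from the
definition of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
{\sl Choice of smoothing functions.}
Suppose that an even function $F\in L^1$ is orthogonal to every
$g=\la^2|\wh w|^2$. Applying this to $w+w(\cdot-t)$, we get
$\int\cos(\la t)\la^2|\wh w|^2F\,d\la=0$ for all $t$ and $w$. Hence $F=0$.

By Condition (B), the closure in $L^1$ of the set of quotients
$(f(\cdot,\theta)-f(\cdot,\theta'))/|\theta-\theta'|$ is compact and does not
contain zero. So there are finitely many functions $g_1,\dots,g_n$ of the above
form such that $\Psi(\theta)=(\int g_jf(\cdot,\theta))_{j\le n}$ satisfies
$|\Psi(\theta)-\Psi(\theta')|\ge c|\theta-\theta'|$.
For a vector $\mathbf J$, let $\vartheta(\mathbf J)$ be a measurably chosen
minimizer of $|\mathbf J-\Psi(\cdot)|$ over $\Theta$. Then
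\begin{equation}\label{md}
|\vartheta(\mathbf J)-\theta|\le C|\mathbf J-\Psi(\theta)|,\qquad\theta\in\Theta .
\end{equation}

{\sl The uncontaminated statistic.}
Let $\mathbf J_T=(J_T(g_j))_{j\le n}$. We claim that
$T^{1/2}(\mathbf J_T-\Psi(\theta_T))$ is asymptotically centered normal, with
covariances $4\pi\int g_jg_lf^2(\cdot,\theta_0)$.
By \eqref{pars}, a linear combination of its coordinates is, up to $o_P(1)$, a
weighted sum of independent centered $\chi^2_1$ variables. The weights are
$O(T^{-1/2})$, because the processes $w_j'*Y$ have uniformly bounded spectral
densities. Their cross-spectral densities converge in $L^1$ and are bounded, so
they converge in $L^2$. This gives convergence of the variance, and Lyapunov's
theorem proves the claim.

{\sl Adaptation to the memory parameter.}
Let $\widetilde{\mathbf J}_T^{\,d}$ be the vector of the statistics \eqref{stat},
computed with the value $d$. Fix $d_0$ with $\max_\Theta|d(\theta)|<d_0<1/2$.
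Since $(1+\la^{-2})^d$ increases with $d$, Theorem \ref{T3} applies for every
$d\in[d(\theta_T),d_0]$. Take first $d=\max_\Theta d(\theta)$.
By \eqref{md}, the pilot estimator
$\tilde\theta=\vartheta(\widetilde{\mathbf J}_T^{\,d})$ has error $O_P(T^{-c})$.

Let $\hat d$ be the least integer multiple of $1/\log T$ that is at least
$d(\tilde\theta)+1/\log T$, and define
$$
\hat\theta_T=\vartheta\big(\widetilde{\mathbf J}_T^{\,\hat d}\big).
$$
With probability tending to one, $\hat d$ is one of the at most four multiples of
$1/\log T$ in $[d(\theta_T),d(\theta_T)+3/\log T]$. These values are nonrandom.
Theorem \ref{T3} applies to each of them, and for each of them $T^{-\rho}$ has the
order $T^{-\rho(d(\theta_T))}$. Together with \eqref{md}, this proves the rate.

If $\kappa<\kappa^*(d(\theta_0))$, the same argument gives
$\widetilde{\mathbf J}_T^{\,\hat d}=\mathbf J_T+o_P(T^{-1/2})$.
With probability tending to one the minimizer is an interior point of $\Theta$.
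Writing $\dot\Psi$ for the derivative at $\theta_0$, we get from the first-order
condition
$$
\hat\theta_T-\theta_T=(\dot\Psi^\top\dot\Psi)^{-1}\dot\Psi^\top
\big(\mathbf J_T-\Psi(\theta_T)\big)+o_P(T^{-1/2}).
$$
The leading term does not involve the trend, and after multiplication by
$T^{1/2}$ it has a centered normal limit depending only on $\theta_0$.
Thus $\hat\theta_T$ is robust at $\theta_0$.
\end{proof}

\end{document}
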